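\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,makecell}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title[The DPPA without smoothness]{On the convergence of the distributed proximal point algorithm without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distributed proximal point algorithm (DPPA) with a constant stepsize $\eta$. For a strongly convex aggregate cost, Choi proved exponential convergence up to an error $O(\eta)$, assuming globally Lipschitz local gradients and bounded iterates. We prove exponential convergence without these two hypotheses. The local costs may be convex functions with kinks, constraints and arbitrarily fast growth, and they enter the estimate through one modulus measured at the optimizer. The limiting error is always $O(\sqrt\eta)$. It is $O(\eta)$ as soon as all costs but one have a quadratic upper bound at that single point. Fast growth delays the exponential decay by $O(E_0^{2/3})$ steps, where $E_0$ is the initial error. Examples show that the limiting error, the rate and the delay are each optimal up to absolute constants. We also treat smooth nonconvex costs with arbitrary convex terms added.
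\end{abstract}

\maketitle

\section{Introduction}

We consider $n\ge2$ agents who cooperate to solve
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where the cost $f_i$ is private to agent $i$. The best known method for \eqref{goal} is the distributed gradient descent (DGD) \cite{NO,YLY}. Its implicit version is the distributed proximal point algorithm (DPPA)
\begin{equation}\label{dppa}
x_i(t+1)=\operatorname*{argmin}_{x\in\R^d}\Big(f_i(x)+\frac1{2\eta}\Big|x-\sum_{j=1}^n w_{ij}x_j(t)\Big|^2\Big).
\end{equation}
It was introduced by Margellos, Falsone, Garatti and Prandini \cite{MFGP}, and was analyzed in \cite{MFGP,LFX} for compact domains and vanishing stepsizes.

Choi \cite{C} studied a constant stepsize on the whole space. To recall his result, we write $\bx=(x_1,\dots,x_n)$, $\one y=(y,\dots,y)$, $\bar x=\frac1n\sum_i x_i$ and $\tilde\bx=\bx-\one\bar x$. We use the normalized inner product $\langle\bx,\bz\rangle=\frac1n\sum_i x_i\cdot z_i$ and its norm $\|\cdot\|$. With $x_*$ the minimizer of $f$, we set
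\[
A_t=|\bar x(t)-x_*|,\qquad B_t=\|\tilde\bx(t)\|,\qquad E_t=\|\bx(t)-\one x_*\|=(A_t^2+B_t^2)^{1/2}.
\]

\begin{ass}\label{a1}
The matrix $W=(w_{ij})$ is doubly stochastic, and the spectral norm $\rho$ of $W-\frac1n\one\one^T$ is less than one. We put $\sigma=1-\rho$.
\end{ass}

This follows from the network assumptions of \cite{C} (see \cite[Lemma 2.2]{C}), and $W$ need not be symmetric. Suppose that each $f_i$ is $L$-smooth (its gradient is $L$-Lipschitz on $\R^d$), that the average $f$ is $\alpha$-strongly convex, and that $A_t,B_t\le R$ for all $t$. Then \cite[Theorem 1.2]{C} states that $A_t$ decays exponentially up to the error
\begin{equation}\label{old}
\frac{\eta L\,(2RL+\max_i|\nabla f_i(x_*)|)}{\alpha\sigma}.
\end{equation}
This improves on the hypothesis $A_t\le R$ only if $\eta<\alpha\sigma/(2L^2)$, and it gives no information if $L=\infty$. Yet $L=\infty$ is the case in which a proximal step is most needed. Already for $f_i(x)=x^2+x^4$, the DGD diverges from distant initial states for every $\eta>0$.

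The sharper estimates that we know of also use global smoothness. For the DGD we refer to \cite{KLBJS,LM,VMD}. For proximal steps with full averaging ($\rho=0$), linear rates for smooth convex costs with a common minimizer are given in \cite{AGTR}, and Wang \cite[Theorem 7]{Wa} found the exact worst-case limiting error when every $f_i$ is smooth and strongly convex. Linear rates for nonsmooth costs are known for other distributed methods, under strong convexity of every $f_i$ and bounded subgradients \cite{FN}, or under a stability hypothesis on the subdifferentials \cite{YX}. That implicit steps can dispense with smoothness is known in stochastic optimization: see \cite{AD} for stability and \cite{RSD} for rates with strongly convex components.

In this work we analyze the DPPA when no local cost need be smooth, Lipschitz or strongly convex.

\begin{ass}\label{a2}
We have $f_i=\phi_i+\psi_i$, where $\phi_i:\R^d\to\R\cup\{+\infty\}$ is convex and lower semicontinuous. Some point of $\operatorname{dom}\phi_1$ is interior to $\operatorname{dom}\phi_i$ for all $i\ge2$. Moreover, one of the following holds for some $\alpha>0$.
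\begin{enumerate}
\item[(C1)] All $\psi_i$ vanish, and $f$ has a minimizer $x_*$ with $f(x)\ge f(x_*)+\frac\alpha2|x-x_*|^2$ for all $x$. The stepsize $\eta>0$ is arbitrary.
\item[(C2)] Each $\psi_i$ is $L$-smooth, $\frac1n\sum_i\psi_i$ is $\alpha$-strongly convex, and
\[
\mu:=\alpha-\eta L(L+\alpha)/\sigma>0 .
\]
\end{enumerate}
\end{ass}

The growth condition in (C1) holds if $f$ is $\alpha$-strongly convex. Condition (C2) with $\phi_i=0$ is exactly the hypothesis of \cite[Theorem 1.1(2)]{C}, since the stepsize condition there factors as $(1+\eta\alpha)\big(\eta(L+\alpha)-\alpha\sigma/L\big)<0$. In particular, (C2) contains the whole range $\eta<\alpha\sigma/(2L^2)$ in which \eqref{old} is informative.

In both cases the problems in \eqref{dppa} are strongly convex, so the DPPA is well defined. By the sum rule \cite[Theorem 23.8]{R} we can fix $\xi_i\in\partial\phi_i(x_*)$ such that the vectors $g_i=\xi_i+\nabla\psi_i(x_*)$ have sum zero. We fix any number $D\ge\|\bg\|$, for instance $\max_i|g_i|$, and let
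\[
b=\frac{\eta D}{\sigma},\qquad h_i(z)=\phi_i(x_*+z)-\phi_i(x_*)-\xi_i\cdot z,\qquad H(\bz)=\frac1n\sum_{i=1}^nh_i(z_i).
\]
The function $H$ is convex and nonnegative, and $H(0)=0$. Our substitute for the smoothness constant is the modulus
\begin{equation}\label{omega}
\omega(r)=\sup_{\|\bz\|\le r}\ \min_{y\in\R^d}\Big(H(\bz+\one y)+\frac\alpha2\|\bz+\one y\|^2\Big).
\end{equation}
It measures the cost of a disagreement of size $r$ around $x_*$. We will see that $\omega(r)=O(r)$ as $r\to0$ in all cases. If the costs are real-valued, then $\omega(r)$ is finite for every $r$.

Our first result concerns stability.

\begin{thm}\label{thm1}
Under Assumptions \ref{a1} and \ref{a2}, the sequence $\{\bx(t)\}_{t\ge0}$ is bounded. In the case \textup{(C1)} it converges to a fixed point of the DPPA, and
\[
\lim_{t\to\infty}B_t\le b,\qquad \lim_{t\to\infty}E_t\le\sqrt{12\,\omega(b)/\alpha}.
\]
\end{thm}

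The main result is the following estimate, in which $s_+=\max\{s,0\}$.

\begin{thm}\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item In the case \textup{(C1)}, let $r_0\in(0,\infty]$ and $\Lambda<\infty$ satisfy $r_0\ge4b$ and
\begin{equation}\label{Lam}
\omega(r)\le\frac\Lambda2r^2\qquad\text{for }4b\le r\le r_0 .
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{main}
E_t\le E_0\,e^{-(t-T)_+/\tau}+7\sqrt{\frac{\omega(4b)}\alpha},
\end{equation}
where
\begin{equation}\label{tauT}
\tau=\frac{48}{\eta\alpha}+\frac{192\Lambda}{\sigma\alpha},\qquad
T=\frac{80}{\sigma^{1/3}}\Big(\frac{E_0}{\eta\alpha r_0}\Big)^{2/3}.
\end{equation}
\item In the case \textup{(C2)} we have, for all $t\ge0$,
\begin{equation}\label{main2}
E_t\le\frac{3E_0}{(1+\eta\mu)^t}+\frac{7L}\mu\sqrt{\frac{\omega(b)}\alpha}.
\end{equation}
If all $\phi_i$ vanish, then also $A_t\le(1+\eta\mu)^{-t}E_0+\eta LD/(\mu\sigma)$.
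\end{enumerate}
\end{thm}

Condition \eqref{Lam} is not a regularity hypothesis. For real-valued convex costs and $D>0$, it holds for every $\eta>0$ and every finite $r_0\ge4b$, with $\Lambda=\omega(r_0)/(2br_0)$; see Lemma \ref{lem1}.

For smooth costs, Theorem \ref{thm2} removes the bound $R$ from both the hypotheses and the error \eqref{old}. If the costs are convex and $L$-smooth, then $\omega(r)\le Lr^2$, and we may take $\Lambda=2L$, $r_0=\infty$ and $T=0$. The error term in \eqref{main} is then at most $28\sqrt{L/\alpha}\,\eta D/\sigma$ for every $\eta>0$. (For the gradient method with $\eta=O(\sigma/L)$, the factor $\sqrt{L/\alpha}$ is already present in \cite{KLBJS}.) The main point, however, is that much less than smoothness is needed for an error of order $\eta$.

\begin{cor}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $\nu=0$, or let $\nu\in(0,1]$ and suppose that
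\begin{equation}\label{hol}
h_i(z)=O(|z|^{1+\nu})\quad\text{as }z\to0,\qquad i=2,\dots,n.
\end{equation}
Then there are $c,C,\eta_1>0$, independent of $\eta$ and of the initial state, such that for $\eta\le\eta_1$ and $t\ge0$,
\[
E_t\le3E_0\exp\Big(-c\eta\big(t-C(E_0/\eta)^{2/3}\big)_+\Big)+C\eta^{(1+\nu)/2}.
\]
\end{cor}

Condition \eqref{hol} concerns only the point $x_*$, and it does not involve the first agent. That agent may hold any convex regularizer or constraint. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Regularity of the costs & Bounded iterates & Error & Paper\\ \hline
each $f_i$ is $L$-smooth on $\R^d$ & \makecell{assumed, with\\ sufficient conditions} & $O(\eta(R+1))$ & \cite{C}\\ \hline
\makecell{$\phi_1$ arbitrary,\\ \eqref{hol} with $\nu=1$} & proved & $O(\eta)$ & This work\\ \hline
\makecell{$\phi_1$ arbitrary,\\ \eqref{hol} with $0<\nu<1$} & proved & $O(\eta^{(1+\nu)/2})$ & This work\\ \hline
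all $\phi_i$ arbitrary & proved & $O(\eta^{1/2})$ & This work\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{The error up to which the DPPA converges exponentially.}\label{tab}
\end{table}

Finally, we show that the error term, the time scale $\tau$ and the delay $T$ in \eqref{main} are each optimal in the worst case, up to absolute constants. We also show that (C1) and (C2) cannot be merged into the single requirement that $f$ be strongly convex. We make no optimality claim for the factor $L/\mu$ in \eqref{main2}.

\begin{thm}\label{thm3}
Let $n=d=2$, $\rho\in[0,1)$ and $W=\frac12\left(\begin{smallmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{smallmatrix}\right)$. There are costs as follows, each time with a strongly convex average. In \textup{(1)--(3)} they satisfy \textup{(C1)}.
\begin{enumerate}
\item Given $0<\alpha\le L$ and $D\ge0$, there are quadratic costs satisfying \eqref{Lam} with $\Lambda=3L$ and $r_0=\infty$ such that, for every $\eta>0$, some trajectory has $B_t=b$ and $A_t\ge\frac15\sqrt{\omega(4b)/\alpha}$ for all $t$. If $D=0$, some trajectory has $E_t\ge E_0e^{-624t/\tau}>0$ for all $t$.
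\item Given $\nu\in[0,1)$, there are real-valued costs with $h_i(z)=O(|z|^{1+\nu})$ as $z\to0$ for $i=1,2$ such that, for every $\eta>0$, some trajectory has $A_t=(\eta/(\sigma+\eta))^{(1+\nu)/2}$ for all $t$.
\item Given $\alpha,r_0\in(0,\infty)$, there are costs with $D=0$, satisfying \eqref{Lam} with $\Lambda=9\alpha$, such that for all $\eta\le\sigma/\alpha$ and $E_0\ge64r_0$, some trajectory with $A_0=E_0$ and $B_0=0$ has
\[
A_t\ge E_0/2\qquad\text{for all }t\le T/8000 .
\]
If the costs may depend on $\eta$, $\rho$ and $E_0$, they can be chosen real-valued and $C^1$.
\item Given $\ell\in(0,1]$, there are costs $\phi_i+\psi_i$, with $\phi_i$ as in Assumption \ref{a2} and $\psi_i$ being $\ell$-smooth, for which the DPPA has an unbounded trajectory for every $\eta\in(0,1/\ell)$.
\end{enumerate}
\end{thm}

The proof in \cite{C} compares $\nabla f_i(x_i)$ with $\nabla f_i(\bar x)$, which requires smoothness along the whole trajectory. We instead scale down the disagreement $\tilde\bx$, reflect it through the optimizer, and use convexity. This adapts a classical device, which shows that a convex function bounded above near a point is also bounded below there, and which is used with interior points of convex sets in \cite{GPR,MFGP}.

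Section \ref{s2} contains this reflection inequality and the sequential estimates. We prove Theorem \ref{thm1} in Section \ref{s3}, and Theorem \ref{thm2} and Corollary \ref{cor} in Section \ref{s4}. The examples of Theorem \ref{thm3} are given in Section \ref{s5}.

\section{Sequential estimates}\label{s2}

From now on we translate the variables so that $x_*=0$, and we write $\gamma=\sigma/\eta$. Thus $D=\gamma b$. The minimum in \eqref{omega} is attained, since the function of $y$ is lower semicontinuous and coercive.

\begin{lem}\label{lem1}
The function $\omega$ is nondecreasing, and it is finite for small $r>0$. Moreover, $\omega(r)\ge\frac\alpha2r^2$, and $\omega(sr)\le s\,\omega(r)$ for $0<s\le1$.
\end{lem}

\begin{proof}
Monotonicity is clear. Let $\hat x$ be the point given by Assumption \ref{a2}, and take $y=\hat x-z_1$ in \eqref{omega}. The first component of $\bz+\one y$ is $\hat x$, and the others are within distance $\sqrt{2n}\,r$ of $\hat x$. The functions $h_2,\dots,h_n$ are bounded near $\hat x$, so $\omega(r)<\infty$ for small $r$. The lower bound follows from $H\ge0$ by choosing $\bz$ with $\bar z=0$ and $\|\bz\|=r$. The last claim holds because $H+\frac\alpha2\|\cdot\|^2$ is convex and vanishes at the origin.
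\end{proof}

The next lemma transfers the growth of $f$ to states that are not in consensus.

\begin{lem}\label{lem2}
Assume \textup{(C1)}. For every $\bx$ and every $s\in(0,1]$,
\begin{equation}\label{refl}
\frac\alpha6s^2\|\bx\|^2\le sH(\bx)+\omega(s\|\tilde\bx\|).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{omega} there is $\bw=\one y-s\tilde\bx$ with $H(\bw)+\frac\alpha2\|\bw\|^2\le\omega(s\|\tilde\bx\|)$. All components of $s\bx+\bw$ are equal. Since $\sum_i\xi_i=0$, we have $H(\one z)=f(z)-f(0)\ge\frac\alpha2|z|^2$ for all $z\in\R^d$. Hence convexity and $H(0)=0$ give
\[
\frac\alpha4\|s\bx+\bw\|^2\le2H\Big(\frac{s\bx+\bw}2\Big)\le sH(\bx)+H(\bw).
\]
It remains to add $\frac\alpha2\|\bw\|^2$ to both sides and to use $\|s\bx\|^2\le\frac32\|s\bx+\bw\|^2+3\|\bw\|^2$.
\end{proof}

We measure the iterates from a center $\bc$ with $H(\bc)<\infty$. Its residual is
\[
\bv=\bg+\eta^{-1}(I-W)\bc,
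\]
which has mean zero. Two centers will be used. The first is $\bc=0$, for which $H(\bc)=0$ and $\|\bv\|\le D$. The second is available when $\omega(b)<\infty$. Since $\bar g=0$, the vector $\bz=-\eta\sum_{k\ge0}W^k\bg$ satisfies $\bar z=0$, $\|\bz\|\le b$ and $(I-W)\bz=-\eta\bg$. We let $\bc_\eta=\bz+\one y$, where $y$ is the minimizer in \eqref{omega}. For $\bc=\bc_\eta$ we then have
\begin{equation}\label{center}
\bv=0,\qquad\|\tilde\bc\|\le b,\qquad H(\bc)+\frac\alpha2\|\bc\|^2\le\omega(b).
\end{equation}

Given a center $\bc$, we put
\[
\be(t)=\bx(t)-\bc,\qquad a_t=|\bar e(t)|,\qquad\beta_t=\|\tilde\be(t)\|,\qquad R_t=\|\be(t)\|=(a_t^2+\beta_t^2)^{1/2}.
\]
We also write $\Psi(\bz)$ for the vector with components $\nabla\psi_i(z_i)-\nabla\psi_i(0)$.

\begin{prop}\label{p1}
For all $t\ge0$ we have
\begin{equation}\label{basic}
\begin{split}
&R_{t+1}^2+\eta\Big(H(\bx(t+1))-H(\bc)-\|\bv\|\beta_{t+1}+\langle\Psi(\bx(t+1)),\be(t+1)\rangle\Big)\\
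&\qquad\le a_ta_{t+1}+\rho\beta_t\beta_{t+1}.
\end{split}
\end{equation}
In the case \textup{(C1)}, with $m=H(\bc)+\|\bv\|^2/\gamma$, we have
\begin{equation}\label{energy}
R_{t+1}^2+2\eta\Big(H(\bx(t+1))+\frac\gamma4\beta_{t+1}^2-m\Big)\le R_t^2 .
\end{equation}
\end{prop}

\begin{proof}
The optimality condition for \eqref{dppa} provides $u_i\in\partial h_i(x_i(t+1))$ with
\[
\bx(t+1)+\eta\big(\bg+\bu+\Psi(\bx(t+1))\big)=W\bx(t).
\]
Equivalently, $\be(t+1)+\eta\big(\bv+\bu+\Psi(\bx(t+1))\big)=W\be(t)$. We take the inner product with $\be(t+1)$. The subgradient inequality gives $\langle\bu,\be(t+1)\rangle\ge H(\bx(t+1))-H(\bc)$. Since $\bar v=0$, we have $\langle\bv,\be(t+1)\rangle\ge-\|\bv\|\beta_{t+1}$. Assumption \ref{a1} gives
\[
\langle W\be(t),\be(t+1)\rangle=\bar e(t)\cdot\bar e(t+1)+\langle W\tilde\be(t),\tilde\be(t+1)\rangle\le a_ta_{t+1}+\rho\beta_t\beta_{t+1}.
\]
This proves \eqref{basic}. In the case (C1) we have $\Psi=0$, and \eqref{energy} follows from
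\[
2a_ta_{t+1}+2\rho\beta_t\beta_{t+1}\le R_t^2+a_{t+1}^2+\rho^2\beta_{t+1}^2\le R_t^2+R_{t+1}^2-\eta\gamma\beta_{t+1}^2
\]
and $\|\bv\|\beta_{t+1}\le\frac\gamma4\beta_{t+1}^2+\|\bv\|^2/\gamma$.
\end{proof}

\begin{prop}\label{p2}
Assume \textup{(C2)}, and let $\delta=(L\|\bc\|+\|\bv\|)/\mu+\sqrt{H(\bc)/\mu}$. Then, for all $t\ge0$,
\[
a_t\le\frac{E_0}{(1+\eta\mu)^t}+\delta,\qquad E_t\le\frac{3E_0}{(1+\eta\mu)^t}+4\delta .
\]
\end{prop}

\begin{proof}
Condition (C2) implies $\mu\le\alpha\le L$ and $\eta L\le\frac12$. In particular $\|\bc\|\le\delta$. Let $V_t=(a_t^2+\rho\beta_t^2)^{1/2}\le R_t$, and suppose that $R_{t+1}>\delta$. Then
\[
(L\|\bc\|+\|\bv\|)R_{t+1}+H(\bc)\le\mu\delta R_{t+1}.
\]
Since $\Psi$ is $L$-Lipschitz and $H\ge0$, the inequality \eqref{basic} yields
\begin{equation}\label{c2a}
R_{t+1}^2+\eta\langle\Psi(\be(t+1)),\be(t+1)\rangle-\eta\mu\delta R_{t+1}\le V_tV_{t+1}.
\end{equation}
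The inner product is at least $-LR_{t+1}^2$, so $(1-\eta L)R_{t+1}\le V_t+\eta\mu\delta$. Therefore
\begin{equation}\label{c2b}
R_{t+1}\le2V_t+\delta,
\end{equation}
and this is trivially true also when $R_{t+1}\le\delta$.

Next, dropping the time index, we have
\begin{align*}
\langle\Psi(\be),\be\rangle&=\langle\Psi(\one\bar e),\one\bar e\rangle+\langle\Psi(\one\bar e),\tilde\be\rangle+\langle\Psi(\be)-\Psi(\one\bar e),\be\rangle\\
&\ge\alpha a^2-2La\beta-L\beta^2 .
\end{align*}
The matrix $\left(\begin{smallmatrix}\alpha&-L\\-L&\gamma-L\end{smallmatrix}\right)$ has determinant $\gamma\mu>0$, so it is positive definite. Its trace is at most $\gamma$, so its eigenvalues are at least $\mu$. Hence $\gamma\beta^2+\langle\Psi(\be),\be\rangle\ge\mu R^2$. If $V_{t+1}>\delta$, then \eqref{c2a} and $R_{t+1}^2=V_{t+1}^2+\eta\gamma\beta_{t+1}^2$ give
\[
V_tV_{t+1}\ge V_{t+1}^2+\eta\mu R_{t+1}(R_{t+1}-\delta)\ge V_{t+1}^2+\eta\mu V_{t+1}(V_{t+1}-\delta).
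\]
Thus $(1+\eta\mu)(V_{t+1}-\delta)_+\le(V_t-\delta)_+$ for all $t$. Since $V_0\le E_0+\delta$, we obtain $V_t\le(1+\eta\mu)^{-t}E_0+\delta$, which gives the first claim. The second follows from $E_{t+1}\le R_{t+1}+\delta$, \eqref{c2b} and $2(1+\eta\mu)\le3$.
\end{proof}

\section{Boundedness of the sequence}\label{s3}

\begin{proof}[Proof of Theorem \ref{thm1}]
In the case (C2), we apply Proposition \ref{p2} with $\bc=0$.

Assume (C1). We use \eqref{energy} with $\bc=0$, for which $R_t=E_t$, $\beta_t=B_t$ and $m\le\gamma b^2$. If $E_{t+1}>E_t$, it follows that $H(\bx(t+1))\le\gamma b^2$ and $B_{t+1}\le2b$. Fix $s\in(0,1]$ with $\omega(2sb)<\infty$. Lemma \ref{lem2} and induction give
\[
E_t^2\le\max\Big\{E_0^2,\ \frac{6\,(s\gamma b^2+\omega(2sb))}{\alpha s^2}\Big\}\qquad\text{for all }t\ge0 .
\]

Convergence now follows by the standard Fej\'er argument. One step of the DPPA is the composition of $W$ with a firmly nonexpansive proximal map, so it is nonexpansive. A nonexpansive self-map of a Hilbert space with a bounded orbit has a fixed point \cite{BP}. Let $\bp$ be any fixed point, and put $\bz(t)=\bx(t)-\bp$. Firm nonexpansiveness gives
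\[
\|\bz(t+1)\|^2+\|\bz(t+1)-W\bz(t)\|^2\le\|W\bz(t)\|^2\le\|\bz(t)\|^2-(1-\rho^2)\|\tilde\bz(t)\|^2 .
\]
Hence $\bz(t+1)-W\bz(t)\to0$ and $\tilde\bz(t)\to0$, so that $\bx(t+1)-\bx(t)\to0$. Every cluster point is therefore a fixed point. The distance to each fixed point is nonincreasing, so the whole sequence converges.

Let $\bp$ now denote the limit. We apply Proposition \ref{p1} to the constant trajectory $\bp$. With $\bc=0$, the inequality \eqref{basic} gives $\sigma\|\tilde\bp\|^2\le\eta D\|\tilde\bp\|$, that is, $\|\tilde\bp\|\le b$. For the last claim we may assume $\omega(b)<\infty$. With $\bc=\bc_\eta$, the inequality \eqref{energy} gives $H(\bp)\le\omega(b)$. Lemma \ref{lem2} with $s=1$ then yields $\frac\alpha6\|\bp\|^2\le2\omega(b)$.
\end{proof}

\section{Convergence result}\label{s4}

We first work under the hypotheses of Theorem \ref{thm2}(1). Let $\varepsilon=\sqrt{\omega(4b)/\alpha}$. We choose $\bc=0$ if $\gamma b^2\le\omega(b)$, and $\bc=\bc_\eta$ otherwise. By \eqref{center} and $\omega(b)\le\frac14\omega(4b)$, in both cases
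\begin{equation}\label{choice}
m\le\min\{\gamma b^2,\omega(b)\},\qquad\|\tilde\bc\|\le b,\qquad\|\bc\|\le\varepsilon/\sqrt2 .
\end{equation}
The following lemma bounds the dissipation in \eqref{energy} from below. The bound is quadratic at moderate distances $R$ from the center, and of order $R^{4/3}$ at large distances.

\begin{lem}\label{lem3}
Let $\bx$ satisfy $R:=\|\bx-\bc\|>6\varepsilon$. Put $\beta=\|\tilde\bx-\tilde\bc\|$ and $Q=H(\bx)+\frac\gamma4\beta^2$. Then $Q\ge2m$ and $\eta Q\ge R^2/\lambda(R)$, where
\[
\lambda(R)=\frac{16}{\eta\alpha}+\frac{64\Lambda}{\sigma\alpha}+KR^{2/3},\qquad K=\frac{16}{\sigma^{1/3}(\eta\alpha r_0)^{2/3}} .
\]
\end{lem}

\begin{proof}
By \eqref{choice} we have $\|\bc\|\le R/8$, so $\|\bx\|^2\ge\frac34R^2$. Also $\|\tilde\bx\|\le r:=\beta+b$. Thus \eqref{refl} gives $\frac\alpha8s^2R^2\le sH(\bx)+\omega(sr)$ for all $s\in(0,1]$. In particular,
\begin{equation}\label{impl}
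\omega(sr)\le\frac\alpha{16}s^2R^2\quad\Longrightarrow\quad H(\bx)\ge\frac\alpha{16}sR^2 .
\end{equation}

Suppose first that $\beta\le3b$. Then $\omega(r)\le\omega(4b)\le\alpha R^2/36$. By \eqref{impl} with $s=1$, we get $Q\ge\alpha R^2/16\ge2\omega(4b)\ge2m$, and both claims hold.

Suppose next that $\beta>3b$. Then $Q\ge\frac94\gamma b^2\ge2m$. Moreover $r>4b$ and $\beta\ge\frac34r$, so that
\[
Q\ge H(\bx)+\frac\gamma8r^2 .
\]
If $\Lambda r^2\ge\alpha R^2/8$, this gives $\eta Q\ge\sigma\alpha R^2/(64\Lambda)$, as required. Otherwise we take $s=\min\{1,r_0/r\}$. Then $4b\le sr\le r_0$, and \eqref{Lam} shows that the hypothesis of \eqref{impl} holds. If $s=1$, we get $Q\ge\alpha R^2/16$. If $s<1$, we use $X+Y\ge X^{2/3}Y^{1/3}$ to get
\[
16Q\ge\frac{\alpha r_0R^2}r+\gamma r^2\ge(\alpha r_0R^2)^{2/3}\gamma^{1/3},
\]
that is, $\eta Q\ge R^{4/3}/K$. In each case $\eta Q\ge R^2/\lambda(R)$.
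\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(1) By \eqref{energy} and Lemma \ref{lem3}, for every $k\ge0$,
\begin{equation}\label{step}
R_{k+1}>6\varepsilon\quad\Longrightarrow\quad R_{k+1}^2\Big(1+\frac1{\lambda(R_{k+1})}\Big)\le R_k^2 .
\end{equation}
Fix $t\ge0$. If $R_t\le6\varepsilon$, then $E_t\le R_t+\|\bc\|\le7\varepsilon$, and \eqref{main} holds. Otherwise, backward induction with \eqref{step} gives $R_0\ge R_1\ge\dots\ge R_t>6\varepsilon$. Consider
\[
\Gamma(R)=\frac\tau3\log R+\frac32KR^{2/3},\qquad\text{so that}\quad\Gamma'(R)=\frac{\lambda(R)}R .
\]
The function $\lambda$ is nondecreasing. Lemma \ref{lem1} and \eqref{Lam} give $\Lambda\ge\alpha$, so $\lambda\ge64$. For $k<t$ and $\lambda_k=\lambda(R_{k+1})$ we deduce from \eqref{step} that
\[
\Gamma(R_k)-\Gamma(R_{k+1})\ge\lambda_k\log\frac{R_k}{R_{k+1}}\ge\frac{\lambda_k}2\log\Big(1+\frac1{\lambda_k}\Big)\ge\frac{\lambda_k}{2(\lambda_k+1)}\ge\frac13 .
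\]
Since $\|\bc\|\le R_0/8$, we have $R_0\le\frac87E_0$. Summing over $k<t$ and using $72\,(8/7)^{2/3}<80$, we find
\[
t\le\tau\log\frac{R_0}{R_t}+\frac92KR_0^{2/3}\le\tau\log\frac{R_0}{R_t}+T .
\]
Together with $R_t\le R_0$, this gives $R_t\le R_0e^{-(t-T)_+/\tau}$. Therefore $E_t\le E_0e^{-(t-T)_+/\tau}+2\|\bc\|$, and \eqref{main} follows.

(2) We may assume $\omega(b)<\infty$, and we apply Proposition \ref{p2} with $\bc=\bc_\eta$. By $\mu\alpha\le L^2$, the Cauchy--Schwarz inequality and \eqref{center},
\[
\delta\le\frac L\mu\Big(\|\bc\|+\sqrt{H(\bc)/\alpha}\Big)\le\frac L\mu\sqrt{\frac{3\omega(b)}\alpha}.
\]
Since $4\sqrt3<7$, this proves \eqref{main2}. If all $\phi_i$ vanish, then $H=0$ and $\bc_\eta$ has mean zero. Hence $A_t=a_t$ and $\delta\le Lb/\mu$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
There are $M,r_0\in(0,\infty)$ with $\omega(r)\le Mr^{1+\nu}$ for $r\le r_0$. For $\nu=0$ this follows from Lemma \ref{lem1}. For $\nu>0$ we take $y=-z_1$ in \eqref{omega}, and use $h_1(0)=0$, $|z_i-z_1|\le\sqrt{2n}\,r$ and \eqref{hol}.

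Choose $D>0$, and take $\eta_1$ so small that $4b\le r_0$ for $\eta\le\eta_1$. In the case (C2) we also require $\mu\ge\alpha/2$. The error terms in \eqref{main} and \eqref{main2} are then $O(\eta^{(1+\nu)/2})$, which settles the case (C2). In the case (C1), condition \eqref{Lam} holds with $\Lambda=2M(4b)^{\nu-1}$. Thus $\eta\Lambda=O(\eta^\nu)$, and $\eta\tau$ is bounded for $\eta\le\eta_1$. The claim follows from \eqref{main}.
\end{proof}

\section{Examples}\label{s5}

In this section we prove Theorem \ref{thm3}. Points of $\R^2$ are written as $z=(p,q)$. We specify $f_1$ and always take $f_2(p,q)=f_1(p,-q)$. In all examples $x_*=0$. The DPPA preserves states of the form $[p,q]:=((p,q),(p,-q))$. For $\bx(t)=[p_t,q_t]$ we have $A_t=|p_t|$, $B_t=|q_t|$ and
\begin{equation}\label{planar}
(p_{t+1},q_{t+1})=\operatorname*{argmin}_{z\in\R^2}\Big(f_1(z)+\frac1{2\eta}|z-(p_t,\rho q_t)|^2\Big).
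\end{equation}
We will use the fact that a convex function on an open convex set is $\alpha$-strongly convex if its Hessian is at least $\alpha I$ almost everywhere. Indeed, the singular part of its distributional Hessian is positive semidefinite. We write $P=\operatorname{diag}(1,0)$.

\begin{proof}[Proof of Theorem \ref{thm3}]
(1) Let $f_1(p,q)=\frac12(\sqrt\alpha\,p-\sqrt L\,q)^2-Dq$. Then $f=\frac12(\alpha p^2+Lq^2)$ and $\|\bg\|=D$. Taking $y=0$ in \eqref{omega} gives $\omega(r)\le\frac32Lr^2$. The gradient of $f_1$ at $(\sqrt{L/\alpha}\,b,b)$ is $(0,-D)$, so this point is fixed by \eqref{planar}. Since $\omega(4b)\le24Lb^2$, the first claim follows.

If $D=0$, then \eqref{planar} is the linear map $(I+\eta\nabla^2f_1)^{-1}\operatorname{diag}(1,\rho)$. Its largest eigenvalue is
\[
\max_{(p,q)\ne0}\frac{p^2+\rho q^2}{p^2+q^2+\eta(\sqrt\alpha\,p-\sqrt L\,q)^2}\ge\frac1{1+\min\{\eta\alpha,\sigma\alpha/L\}}\ge e^{-624/\tau},
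\]
where we tested with $(1,0)$ and $(\sqrt L,\sqrt\alpha)$. We start from a corresponding eigenvector.

\medskip
(2) Let $k=2/(1+\nu)\in(1,2]$ and
\[
f_1(p,q)=(|p|^k-q)_+^{1+\nu}+\tfrac12q^2-q .
\]
This function is convex. With $\xi_1=-\xi_2=(0,-1)$ we have $h_i(z)\le5|z|^{1+\nu}$ for $|z|\le1$. One of the two numbers $|p|^k\mp q$ is at least $|p|^k$. For $p\ne0$, the Hessian of the corresponding term $(|p|^k\mp q)_+^{1+\nu}$ is at least
\[
(1+\nu)|p|^{k\nu}\,k(k-1)|p|^{k-2}P=2(k-1)P .
\]
Hence $f$ is $(k-1)$-strongly convex. Let $q=\eta/(\sigma+\eta)$ and $p=q^{1/k}$. The first term of $f_1$ attains its minimum at $(p,q)$, so $(0,q-1)\in\partial f_1(p,q)$. Since $q+\eta(q-1)=\rho q$, the point $(p,q)$ is fixed by \eqref{planar}.

\medskip
(3) Define $\theta$ by $\theta^3=\eta\alpha r_0/(\sigma E_0)$. Then $\theta\le\frac14$ and $T=80/(\sigma\theta^2)$. Below we construct a convex $f_1\ge0$ such that $f$ is $\alpha$-strongly convex and
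\begin{equation}\label{need}
f_1(z)\le4\alpha|z|^2\ \text{ for }|z|\le\sqrt2r_0,\qquad f_1(E_0,\theta E_0)\le\frac{8\alpha r_0E_0}\theta+\frac\alpha2\theta^2E_0^2 .
\end{equation}
The first property gives $\bg=0$ and $\omega(r)\le\frac92\alpha r^2$ for $r\le r_0$.

To use the second property, we consider the penalized function of \cite{YLY,C},
\[
F_\eta(\bx)=\frac12\big(f_1(x_1)+f_2(x_2)\big)+\frac1{2\eta}\langle\bx,(I-W)\bx\rangle\ge0 .
\]
It is convex, and $\eta^{-1}W(\bx(t)-\bx(t+1))$ is a subgradient of $F_\eta$ at $\bx(t+1)$. Since $W$ is symmetric and positive semidefinite, $\|\bz\|_W^2=\langle\bz,W\bz\rangle$ defines a seminorm. For every $\bz$ the subgradient inequality gives
\begin{align*}
\|\bx(t+1)-\bz\|_W^2-\|\bx(t)-\bz\|_W^2&\le2\langle W(\bx(t)-\bx(t+1)),\bz-\bx(t+1)\rangle\\
&\le2\eta F_\eta(\bz).
\end{align*}
Take $\bx(0)=[E_0,0]$ and $\bz=[E_0,\theta E_0]$. By \eqref{need} and $\eta\alpha\le\sigma$, we have $2\eta F_\eta(\bz)\le18\sigma\theta^2E_0^2$. Hence, for $t\le T/8000=1/(100\sigma\theta^2)$,
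\[
(E_0-p_t)^2\le\theta^2E_0^2\,(1+18\sigma t)\le\Big(\frac1{16}+\frac{18}{100}\Big)E_0^2<\frac{E_0^2}4 .
\]
This proves $A_t\ge E_0/2$. It remains to construct $f_1$.

The first construction depends only on $\alpha$ and $r_0$. Let $f_1$ be the lower semicontinuous hull of the convex function
\begin{equation}\label{qol}
\frac{2\alpha p^2}{1+q/(3r_0)}+\frac\alpha2q^2,\qquad q>-3r_0,
\end{equation}
extended by $+\infty$. Both inequalities in \eqref{need} are immediate. For $|q|<3r_0$, put $s_\pm=1\pm q/(3r_0)$. The second derivative of $f$ in a direction $(u,v)$ is
\[
2\alpha\Big(\frac{U_+^2}{s_+}+\frac{U_-^2}{s_-}\Big)+\alpha v^2,\qquad U_\pm=u\mp\frac{pv}{3r_0s_\pm},
\]
where the subscripts $\pm$ are only labels. We have $s_+U_++s_-U_-=2u$ and $s_+^3+s_-^3\le8$. By the Cauchy--Schwarz inequality, the expression in parentheses is at least $u^2/2$. Thus $f$ is $\alpha$-strongly convex in the interior of its domain. The same holds on the whole domain, because a closed convex function is continuous along segments in its domain.

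The second construction is real-valued and $C^1$. Let $S(p)=(r_0^2+\theta^2p^2)^{1/2}$. Let $\chi$ be the $C^1$ function that equals $p^2/2$ for $|p|\le8r_0/\theta$ and is affine on each of the two remaining half-lines. We set
\begin{equation}\label{hyp}
f_1(p,q)=\alpha\chi(p)+\frac\alpha2q^2+\frac{4\alpha}{\theta^2r_0^2}\big(S(p)-q-4r_0\big)_+^4 .
\end{equation}
Since $S(p)\le r_0+\theta|p|$, the last term vanishes for $|z|\le\sqrt2r_0$ and at $(E_0,\theta E_0)$. Also $\chi(p)\le\min\{p^2/2,\,8r_0|p|/\theta\}$, so \eqref{need} holds. For $|p|<8r_0/\theta$, the first two terms have Hessian $\alpha I$. For $|p|>8r_0/\theta$, one of the numbers $S\mp q-4r_0$ is at least $S/2$. Since $S''=\theta^2r_0^2/S^3$, the Hessian of the corresponding quartic term is at least
\[
\frac{16\alpha}{\theta^2r_0^2}\Big(\frac S2\Big)^3S''P=2\alpha P .
\]
Hence $f$ is $\alpha$-strongly convex.

\medskip
(4) Let $\phi_1$ be the function \eqref{qol} with $\alpha=2$ and $r_0=\frac13$, and let $\psi_1=-\frac\ell2p^2$. Thus
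\[
f_1(p,q)=\frac{4p^2}{1+q}+q^2-\frac\ell2p^2\qquad\text{for }q>-1,
\]
and $f$ is $1$-strongly convex. For $\eta\ell<1$, the problem \eqref{planar} is strongly convex. Suppose that $p_t>0$ and $q_t\ge0$. Replacing a negative $q$ by $0$ decreases the objective in \eqref{planar}, so $q_{t+1}\ge0$. The optimality conditions read
\[
\Big(1-\eta\ell+\frac{8\eta}{1+q_{t+1}}\Big)p_{t+1}=p_t,\qquad(1+2\eta)q_{t+1}=\rho q_t+\frac{4\eta p_{t+1}^2}{(1+q_{t+1})^2}.
\]
They give $p_{t+1}\ge p_t/(1+8\eta)$ and $(1+2\eta)(1+q_{t+1})^3\ge4\eta p_{t+1}^2$. Hence there is $p_*>0$, depending only on $\eta$ and $\ell$, such that $p_t\ge p_*$ implies $8/(1+q_{t+1})\le\ell/2$, and therefore $p_{t+1}\ge p_t/(1-\eta\ell/2)$. The trajectory starting from $[p_*,0]$ thus grows exponentially.
\end{proof}

\begin{rem}
Polynomial growth gives intermediate exponents. Fix $\eta,\alpha,\rho,n,D$, and consider costs satisfying (C1) with $h_i(z)\le M(|z|^2+|z|^k)$ for all $z$, where $M$ and $k>2$ are fixed. For large $E_0$ we take $r_0=E_0^{2/(3k-4)}$. Then \eqref{Lam} holds with $\Lambda=O(r_0^{k-2})$, and \eqref{tauT} gives
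\[
\tau+T=O\big(E_0^{(2k-4)/(3k-4)}\big).
\]
This bounds the time needed to halve the error. For $k\ge4$, $\eta\le\sigma/\alpha$ and $M$ large enough, the exponent is optimal over this class. Indeed, for this $r_0$ the last term of \eqref{hyp} is at most $Cr_0^{k-4}|z|^4$ and vanishes for $|z|\le r_0$, so it is at most $C|z|^k$ with $C$ independent of $E_0$. Theorem \ref{thm3}(3) then applies. For example, with costs of quartic growth the worst-case halving time is of order $\sqrt{E_0}$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AGTR} W. Anyszka, K. Gruntkowska, A. Tyurin, P. Richt\'arik, Tighter performance theory of FedExProx, arXiv:2410.15368.

\bibitem{AD} H. Asi, J. C. Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, SIAM J. Optim. 29 (2019), 2257--2290.

\bibitem{BP} F. E. Browder, W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces, Bull. Amer. Math. Soc. 72 (1966), 571--575.

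\bibitem{C} W. Choi, On the convergence of the distributed proximal point algorithm, arXiv:2305.17383.

\bibitem{FN} F. Farina, G. Notarstefano, On the linear convergence rate of the distributed block proximal method, arXiv:2003.02659.

\bibitem{GPR} L. G. Gubin, B. T. Polyak, E. V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7 (1967), no. 6, 1--24.

\bibitem{KLBJS} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich, A unified theory of decentralized SGD with changing topology and local updates, Proc. ICML, 2020.

\bibitem{LM} E. G. Larsson, N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework, arXiv:2503.14353.

\bibitem{LFX} X. Li, G. Feng, L. Xie, Distributed proximal point algorithm for constrained optimization over unbalanced graphs, Proc. IEEE ICCA, 2019, 824--829.

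\bibitem{MFGP} K. Margellos, A. Falsone, S. Garatti, M. Prandini, Distributed constrained optimization and consensus in uncertain networks via proximal minimization, IEEE Trans. Automat. Control 63 (2018), 1372--1387.

\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization, IEEE Trans. Automat. Control 54 (2009), 48--61.

\bibitem{RSD} P. Richt\'arik, A. Sadiev, Y. Demidovich, A unified theory of stochastic proximal point methods without smoothness, arXiv:2405.15941.

\bibitem{R} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{VMD} L. Versini, P. Mangold, A. Dieuleveut, Tight analysis of decentralized SGD: a Markov chain perspective, arXiv:2601.07021.

\bibitem{Wa} M. Wang, Faster to the wrong answer: the price of local updates in federated optimization, arXiv:2611.24057.

\bibitem{YLY} K. Yuan, Q. Ling, W. Yin, On the convergence of decentralized gradient descent, SIAM J. Optim. 26 (2016), 1835--1854.

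\bibitem{YX} T. Yuan, X. Xiao, Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization, arXiv:2609.27400.

\end{thebibliography}

\end{document}
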